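\documentclass[11pt]{article}
\usepackage{fullpage,mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}

\title{\bf Exponential rates in multiclass learning:\\ a proof by compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Vigogna, Meanti, De Vito and Rosasco that, under a hard margin, multiclass plug-in classifiers converge exponentially fast with no bias-variance trade-off. One argument covers both the square loss and margin losses. It uses only continuity and Fisher consistency of the loss, and rests on the fact that a positive continuous function on a compact set has a positive minimum. The original monotonicity assumption is dropped, and the exponent is always strictly positive.
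\end{abstract}

\section{Introduction}

A classifier can be optimal even when the function it is decoded from is still far from its target. Margin conditions \cite{MT} quantify this effect. Under the strongest of them, the hard margin, the excess misclassification risk can decay exponentially in the sample size.

For two classes, such rates go back to \cite{KB,AT}, and were extended to stochastic gradient descent in \cite{PRB,NS}. For more classes, least-squares surrogates were treated in \cite{CBR}. Vigogna, Meanti, De Vito and Rosasco \cite[Theorems 7 and 10]{VMDR} gave a multiclass result for the square loss and for general margin losses. The mechanism behind these works, reviewed in \cite[Section 1.3]{CV}, is that a target function staying away from the decision boundaries can be perturbed without changing its predictions. For the square loss, the hard margin gives this separation immediately. For other losses it has to be proved. In \cite{NS,VMDR} this is done through monotonicity of the map sending class probabilities to the minimizer of the inner risk. We know of no other proof of the multiclass theorem for margin losses.

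The aim of this paper is to show that this map need not be studied at all. Fisher consistency already puts each value of the target strictly on the correct side of the boundaries, and compactness makes this uniform. This replaces Lemmas 8 and 9 and assumption (iv) of \cite{VMDR}. We then compare the estimator directly with the target. This removes the comparison of classifiers in Hamming distance (Lemmas 3, 4 and Proposition 5 there) and the transfer of the margin to the approximator (Lemmas 1 and 6 there).

The ingredients are classical. Our perturbation step is the one of \cite{AT,NS,CBR}, and for the square loss alone we claim nothing beyond it. Compactness of the probability simplex is a standard tool in calibration theory \cite{Zhang,TB}, and the closedness of sets of minimizers is familiar from Berge's maximum theorem \cite{Berge}; see \cite{KTKF} for related continuity arguments, and \cite[Theorem 4.6]{NBR} for calibration under a hard margin. Our contribution is the observation that this tool supplies the whole margin transfer. None of these results is invoked in our proofs.

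Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:analysis} contains the complete proof. Section~\ref{sec:examples}, on which the proof does not depend, evaluates the exponent and compares it with the original one. Section~\ref{sec:conclusions} concludes.

\paragraph{Notation.}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|f\|_\infty$ for the essential supremum of $\|f(X)\|$. Results of \cite{VMDR} are numbered as in its arXiv version.

\section{Setting}\label{sec:setting}

Let $(X,Y)$ be a random pair in $\xx\times\yy$, where $\yy$ consists of $T\ge2$ classes. Let $\Delta$ be the set of probability vectors on $\yy$, and define $p(x)\in\Delta$ by $p_y(x)=\P\{Y=y\mid X=x\}$. The misclassification risk $\rr(c)=\P\{c(X)\ne Y\}$ attains its minimum $\rr_*$ at the Bayes rule $c_*(x)=\argmax_y p_y(x)$.

As in \cite{MPRS,VMDR}, the classes are unit vectors of $\R^{T-1}$ with pairwise inner products $-1/(T-1)$. Hence they sum to zero and, for $y\ne z$ and real coefficients $a_j$,
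\begin{equation}\label{eq:simplex}
 \|y-z\|=\sigma:=\sqrt{\tfrac{2T}{T-1}}\le2,
 \qquad
 \Big\langle\sum_{j\in\yy}a_j\,j\,,\,y-z\Big\rangle=\tfrac{T}{T-1}(a_y-a_z).
\end{equation}
A vector $w$ is decoded as $D(w)=\argmax_y\langle w,y\rangle$, with an arbitrary rule for ties. A function $f:\xx\to\R^{T-1}$ gives the plug-in classifier $Df=D\circ f$.

We fix a surrogate loss $\ell:\R^{T-1}\times\yy\to[0,\infty)$, \emph{continuous} in its first argument. This includes every convex loss. Its inner risk is the continuous function
\[
 \Phi(p,w)=\sum_{y\in\yy}p_y\,\ell(w,y),\qquad p\in\Delta,\ w\in\R^{T-1}.
\]
The target $f_\ell$ is a minimizer of $\E\,\ell(f(X),Y)=\E\,\Phi(p(X),f(X))$ over all measurable $f$. As usual,
\begin{equation}\label{eq:pointwise}
 f_\ell(X)\ \text{ minimizes }\ \Phi(p(X),\cdot)\quad\text{almost surely}.
\end{equation}
Indeed, otherwise some $v\in\mathbb{Q}^{T-1}$ would do strictly better on a set of positive probability, and replacing $f_\ell$ by $v$ on that set would lower its (finite) risk.

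\section{Analysis}\label{sec:analysis}

We first show that the margin of the target determines a ball of Bayes optimal functions. We then show that this margin is positive. The main result follows because the estimator leaves the ball with exponentially small probability.

\subsection{Perturbation of plug-in classifiers}

Let $\|f_\ell\|_\infty<\infty$, and define the margin of the target as
\[
 \ga=\essinf\ \min_{z\ne c_*(X)}\langle f_\ell(X),c_*(X)-z\rangle .
\]

\begin{lem}\label{lem:ball}
If $\|f-f_\ell\|_\infty<\ga/\sigma$, then $Df=c_*$ almost surely.
\end{lem}
\begin{proof}
By Cauchy--Schwarz, almost surely and for every $z\ne c_*(X)$,
\[
 \langle f(X),c_*(X)-z\rangle\ge\ga-\sigma\|f-f_\ell\|_\infty>0.\qedhere
\]
\end{proof}

\subsection{Margin conditions}

The distribution has a \emph{hard margin} $\de>0$ if
\begin{equation}\label{eq:hard}
 p_{c_*(X)}(X)-p_z(X)\ge\de\quad\text{for all } z\ne c_*(X),\quad\text{almost surely}.
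\end{equation}
The loss is \emph{Fisher consistent} if its risk minimizers decode to the Bayes rule, whatever the distribution and however ties are broken. Explicitly, if $y$ is the unique most probable class of $p\in\Delta$ and $w$ minimizes $\Phi(p,\cdot)$, then
\begin{equation}\label{eq:fisher}
 \min_{z\ne y}\langle w,y-z\rangle>0 .
\end{equation}
We do not ask that minimizers exist for every $p$, nor that they be unique.

\begin{lem}\label{lem:compact}
If \eqref{eq:hard} holds, $\ell$ is Fisher consistent and $\|f_\ell\|_\infty<\infty$, then $\ga>0$.
\end{lem}
\begin{proof}
Let $K$ be the set of triples $(p,w,y)\in\Delta\times\R^{T-1}\times\yy$ such that
\[
 \|w\|\le\|f_\ell\|_\infty,\qquad
 p_y-p_z\ge\de\ \text{ for all } z\ne y,\qquad
 \Phi(p,w)\le\Phi(p,v)\ \text{ for all } v\in\R^{T-1}.
\]
These conditions are closed and $K$ is bounded, so $K$ is compact. By \eqref{eq:pointwise} and \eqref{eq:hard}, it contains $(p(X),f_\ell(X),c_*(X))$ almost surely. The left side of \eqref{eq:fisher} is continuous and positive on $K$. Its minimum on $K$ is therefore positive, and is a lower bound for $\ga$.
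\end{proof}

\subsection{Main results}

Let $f_\la$ be an approximator of $f_\ell$, and $\widehat f_\la$ an estimate of $f_\la$ from $n$ samples. We keep the first three of the four assumptions of \cite{VMDR}:
\begin{enumerate}
 \item[(i)] $\|f_\ell\|_\infty<\infty$, and $\|f_\la-f_\ell\|_\infty\to0$ as $\la\to0$;
 \item[(ii)] $\P\{\|\widehat f_\la-f_\la\|_\infty>\epsilon\}\le C\exp(-n\epsilon^2/b^2)$ for all $\la$ and all $\epsilon>0$;
 \item[(iii)] $\ell$ is Fisher consistent.
\end{enumerate}
Here $C\ge1$ is an absolute constant, and $b>0$ may depend on $\la$.

\begin{thm}\label{thm:main}
Assume the hard margin \eqref{eq:hard} and \textnormal{(i)--(iii)}. Then $r=\ga/(2\sigma)$ is positive, and there is $\la_0>0$ such that, for every $\la\le\la_0$ and every $n$, we have $\rr(Df_\la)=\rr_*$ and
\begin{equation}\label{eq:main}
 \E\,|\rr(D\widehat f_\la)-\rr_*|\le C\exp(-nr^2/b^2).
\end{equation}
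In particular, for any real $a\ge0$ and every $\la\le\la_*=\min\{\la_0,r^2/a^2\}$ (with $r^2/0=\infty$),
\begin{equation}\label{eq:original}
 \E\,|\rr(D\widehat f_\la)-\rr(Df_\la)|\le C\exp(-na^2\la/b^2).
\end{equation}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:compact}, $r>0$. By (i), there is $\la_0>0$ with $\|f_\la-f_\ell\|_\infty<r$ for all $\la\le\la_0$. For such $\la$, Lemma~\ref{lem:ball} applies to $f_\la$, and also to $\widehat f_\la$ whenever $\|\widehat f_\la-f_\la\|_\infty\le r$. Since risks lie in $[0,1]$,
\[
 \E\,|\rr(D\widehat f_\la)-\rr_*|\le\P\{\|\widehat f_\la-f_\la\|_\infty>r\},
\]
and (ii) gives \eqref{eq:main}. If also $a^2\la\le r^2$, then \eqref{eq:original} follows.
\end{proof}

Both main theorems of \cite{VMDR} are instances of \eqref{eq:original}. (Their left side is printed with $\widehat f$ and $f'$, which stand for $\widehat f_\la$ and $f_\la$ in the proofs.)

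\paragraph{Square loss.}
For $\ell(w,y)=\|w-y\|^2$, the minimizer of $\Phi(p,\cdot)$ is the mean $\sum_jp_j\,j$. By \eqref{eq:simplex}, assumption (iii) holds and $\ga\ge\frac{T}{T-1}\de$, so that $r^2\ge\de^2/8$. Taking $a=\de$ gives \cite[Theorem 7]{VMDR}.

\paragraph{Margin losses.}
Let $\ell(w,y)=\phi(\langle w,y\rangle)$, with $\phi:\R\to[0,\infty)$ convex and differentiable. Write $M(w)$ for the gap between the two largest projections $\langle w,y\rangle$. The constant used in \cite{VMDR} is
\begin{equation}\label{eq:m}
 m(\de)=\max_{y\ne z}\ \inf\{M(w):\ p\in\Delta,\ p_y-p_z=2\de,\ w\text{ minimizes }\Phi(p,\cdot)\},
\end{equation}
where it is implicit that the set is nonempty. Taking $a=m(\de)$ gives \cite[Theorem 10]{VMDR}. We have not used its assumption (iv), that the projection of the minimizer on $y$ is non-decreasing in $p_y$.

\section{Examples and comparison}\label{sec:examples}

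The proof is now complete. Since compactness gives no numerical value for $\ga$, we check here that nothing quantitative is lost for margin losses, even without the factor $\la$ in \eqref{eq:original}.

Let $\phi$ be convex and differentiable, so that $\phi'$ is continuous and non-decreasing. Put $t_j=\langle w,j\rangle$; these numbers sum to zero. The gradient of $\Phi(p,\cdot)$ is $\sum_jp_j\phi'(t_j)\,j$. By \eqref{eq:simplex} and $\sum_j j=0$,
\begin{equation}\label{eq:foc}
 w\text{ minimizes }\Phi(p,\cdot)\iff p_j\phi'(t_j)\text{ does not depend on } j.
\end{equation}
This identity is known from \cite{ZZH,ZL}. At a minimizer it gives $(p_y-p_z)\phi'(t_y)=p_z(\phi'(t_z)-\phi'(t_y))$. Hence, when $p_y>p_z$,
\begin{equation}\label{eq:sign}
 t_y\ge t_z\ \Rightarrow\ \phi'(t_y)\le0,\qquad\qquad t_y\le t_z\ \Rightarrow\ \phi'(t_y)\ge0 .
\end{equation}
Note also that, by symmetry, the infimum in \eqref{eq:m} is the same for all pairs $y\ne z$.

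\paragraph{Logistic and exponential losses.}
For $\phi(t)=\log_2(1+e^{-t})$ and $\phi(t)=e^{-t}$, we have $\phi'<0$, and $\ln|\phi'|$ is strictly decreasing and $1$-Lipschitz. By \eqref{eq:foc}, at a minimizer all $p_j$ are positive, and $p_y\ge p_z$ implies $t_y-t_z\ge\ln(p_y/p_z)$. Thus (iii) holds. Moreover, $p_y-p_z\ge\de\ge\de(p_y+p_z)$ yields
\[
 \ga\ge\ln\frac{1+\de}{1-\de}\ge2\de .
\]
So the right side of \eqref{eq:main} is at most $C\exp(-n\de^2/(4b^2))$, for any number of classes.

In contrast, for these losses $m(\de)=0$ whenever $T\ge3$ and $\de<1/4$. To see this, let $q=(1-4\de)/T$, and give probability $q+2\de$ to two classes and $q$ to the others. The inner risk is then coercive, and by \eqref{eq:foc} its minimizer has two equal largest projections. In this range the original bound gives no decay, while \eqref{eq:main} does.

\paragraph{General margin losses.}
The margin $\ga$ also dominates the original constant, once the latter is normalized to match \eqref{eq:hard}.

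\begin{prop}\label{prop:m}
Under the assumptions of Lemma~\ref{lem:compact}, $\ga\ge m(\de/2)$.
\end{prop}
\begin{proof}
Take $(p,w,y)$ in the set $K$ of Lemma~\ref{lem:compact}. By \eqref{eq:fisher}, $t_y>t_z$ for all $z\ne y$, and it suffices to show $M(w)\ge m(\de/2)$. We have $t_y>0$, and $\phi'\le0$ on $(-\infty,t_y]$ by \eqref{eq:sign}. For $z\ne y$, neither $\phi'(0)$ nor $\phi'(t_z)$ vanishes: otherwise $0$ or $w$ would minimize the inner risk of the point mass at $z$, against \eqref{eq:fisher}. Hence $\phi'(st_z)<0$ for $s\in[0,1]$.

Define $q(s)\in\Delta$ by normalizing the weights $1$ for $y$ and $\phi'(st_y)/\phi'(st_z)$ for $z\ne y$. Then $q$ is continuous and $q(0)$ is uniform. By \eqref{eq:foc}, $q(1)=p$ and $sw$ minimizes $\Phi(q(s),\cdot)$. Fixing $z\ne y$, there is thus an $s$ with $q_y(s)-q_z(s)=\de$, and $m(\de/2)\le M(sw)=sM(w)\le M(w)$.
\end{proof}

The halving cannot be avoided. For the exponential loss with $T=2$ and a constant gap $\de<1/2$, \eqref{eq:foc} gives $\ga=\ln\frac{1+\de}{1-\de}=m(\de/2)<m(\de)$. So \cite[Lemma 9]{VMDR}, which asserts the lower bound $m(\de)$, should be read with $m(\de/2)$. As \eqref{eq:original} shows, Theorem 10 there remains true with $m(\de)$.

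\paragraph{Weaker consistency.}
One might read (iii) as asking $Df_\ell=c_*$ only for the given hard-margin distribution and one rule for ties. This adds only trivial cases to \cite[Theorem 10]{VMDR}, because if \eqref{eq:fisher} then fails, $m(\de)=0$. Indeed, at almost every $x$ the class $y=c_*(x)$ has the largest projection, so $t_y\ge0$, and \eqref{eq:sign} gives $\phi'(0)\le0$. If $\phi'(0)=0$, then $w=0$ minimizes every inner risk, and $M(0)=0$. If $\phi'(0)<0$, take a violation of \eqref{eq:fisher}, with $p_y>p_z$ and $t_y\le t_z$. By \eqref{eq:sign}, $\phi'(t_y)\ge0$. Hence $0<t_y\le t_z$, which forces $T\ge3$, and $\phi'(u)=0$ for some $u>0$. The vector $\frac{T-1}{T-2}u(y+z)$ has largest projection $u$ on both $y$ and $z$. It therefore has $M=0$ and minimizes the inner risk of every probability vector supported on $\{y,z\}$.

\section{Conclusions}\label{sec:conclusions}

Under a hard margin, a bounded minimizer of any continuous Fisher consistent loss is the center of a ball of Bayes optimal functions. The vanishing of the bias and the exponential decay of the variance both follow from this fact. Convexity and smoothness of the loss are not needed for it, and serve here only to estimate the radius of the ball. As in \cite{VMDR}, the uniform approximation and concentration properties (i) and (ii) are hypotheses, to be verified for each learning algorithm.

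\end{document}
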